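# How Far Redundant Prices Can Speed Up Least-Squares Learning in the Hyperinflation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how fast agents who use least squares can learn in Cagan's hyperinflation model. In Johansson's analysis, any coupling $\lambda>1/2$ between prices and expectations leads to slow learning for some money supply. We let the agents also regress on lagged prices that are redundant in equilibrium. A projection facility keeps the price dynamics stable; like the lag length and the updating interval, it may depend on $\lambda$. For this class of algorithms we find the best exponent of price convergence that can be guaranteed over all stable Gaussian autoregressive money supplies with seasonal intercepts. If prices are observed with a delay of one period, the exponent is $\min\{1/2,1-\lambda^2\}$, so the critical coupling rises from $1/2$ to $1/\sqrt2$. With a delay of $k$ periods the critical coupling is $1/(2\cos\frac{\pi}{k+3})$. Below it, the cumulative squared price error is $O(\log T)$ almost surely. The matching lower bound uses a seasonal money supply.

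## 1 Introduction

When prices depend on forecasts and forecasts are estimated from prices, early mistakes return to the agents as data. Learning may then be much slower than ordinary estimation. In the set-up of Marcet and Sargent (1989), the rate is governed by the largest real part $\alpha$ of the eigenvalues of an associated differential equation. For $\alpha<-1/2$ the error is of order $1/\sqrt t$, Marcet and Sargent (1995). For $-1/2<\alpha<0$, Johansson (1994) obtains the rate $t^{-\gamma}$ for all $\gamma<-\alpha$. In his version of the hyperinflation model of Cagan (1956), $-\alpha=1-\lambda\rho$, where $\lambda$ is the coupling and $\rho$ is the autocorrelation of the money supply. Thus the only couplings that are in the fast class for every $\rho$ are $\lambda\le1/2$.

The slow class has since been studied in detail. Limit theorems are given in Zhang (2016) and Christopeit and Massmann (2018). Christiano, Eichenbaum and Johannsen (2026) characterize the speed of convergence in a large class of multivariate models. Consistency under weak conditions on the regressors is treated in Kottmann (1990) and Zenner (1995). These works take the agents' regression as given. We ask how far the rate can be improved by changing it.

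The main contribution is an exact answer for regressions on lagged money and lagged prices, within the class of algorithms defined in Section 2. In equilibrium the lagged prices are linear functions of the other regressors, so the usual rank condition fails. Out of equilibrium, their residual variation is precisely the error caused by learning. We show that least squares exploits this information, and that the critical coupling moves to $1/\sqrt2$. We also construct seasonal money supplies which show that no algorithm in the class moves it further. The limit comes from a feature that Johansson introduces for the sake of causality: agents do not see the current price when they forecast. We determine the limit for every such delay. We know of no earlier result that raises the threshold in this way, or that bounds the possible gain.

Several ideas are borrowed from control theory. Our sufficient condition is a positive real condition of the type in Ljung (1977) and Solo (1979), here for a noncausal transfer function. Shah and Franklin (1982) use overparameterization to meet such conditions in system identification. Logarithmic bounds without excitation appear in Lai and Wei (1982) and Guo (1995), and we use the regret argument in Hazan, Agarwal and Kale (2007). The lower bound rests on an integral constraint in the spirit of Freudenberg and Looze (1985).

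Section 2 describes the model and the algorithms. Section 3 states the results and applies them to Johansson's example, and Section 4 concludes. The assumptions and proofs are in the appendices.

## 2 Model Set-Up

The logarithm of the price level satisfies

$$y_t=\lambda\hat y_{t+1}+x_t,\qquad 0<\lambda<1,\quad t\ge1. \tag{1}$$

Here $x$ is the money supply and $\hat y_{t+1}$ is the forecast made at time $t$. The agents then know $x$ up to time $t$ and $y$ up to time $t-k$, where $k\ge1$. The rational expectations price is $y_t^*=\sum_{j\ge0}\lambda^jE_t\,x_{t+j}$. We measure learning by

$$d_t=y_t-y_t^*,\qquad Q_T=\sum_{t=1}^Td_t^2 .$$

Errors of order $1/\sqrt t$ correspond to $Q_T$ of order $\log T$. The following example shows why the rank condition has to be given up.

EXAMPLE—*Hyperinflation Model*
Johansson takes $k=1$ and $x_t=\rho x_{t-1}+u_t$ with $|\rho|<1$, and the agents regress $y_{t+1}$ on $x_t$. Suppose that further regressors are added and that the moment matrix is still nonsingular in equilibrium. If the agents put weight $\vartheta$ on $x_t$ and none on the other regressors, then $E_t\,y_{t+1}=\rho(1+\lambda\vartheta)x_t$. The population regression of $y_{t+1}$ again puts weight on $x_t$ only. Hence $\lambda\rho-1$ is still an eigenvalue of the associated differential equation. No such enlargement gives $\alpha<-1/2$ when $\lambda\rho>1/2$. □

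More generally, we call the money supply a *seasonal autoregression* if

$$x_t=\mu_t+\rho_1x_{t-1}+\dots+\rho_qx_{t-q}+u_t, \tag{2}$$

where $q\ge1$, the autoregression is stable, $u$ is Gaussian white noise, and $\mu$ is deterministic with period $N$. Values of $x$ and $y$ before time 1 are given constants. Choose a lag length $p\ge k$. Let $\xi_t$ consist of $x_t,\dots,x_{t-p-q+1}$ and $N$ seasonal dummies, which may be left out if $\mu=0$. The agents' regressor is

$$\varphi_t=(\xi_t^\top,\ y_{t-k},\dots,y_{t-p})^\top .$$

Write the coefficient vector as $\theta=(g,b)$, where $g$ multiplies $\xi_t$. We identify $b=(\beta_k,\dots,\beta_p)$ with the polynomial $b(z)=\sum_{j=k}^p\beta_jz^j$. Call $b$ *stable* if $1-\lambda b(z)\ne0$ for $|z|\le1$.

The projection facility confines $b$ to a compact convex set $B$ of stable polynomials. Given any $\theta_0=(g_0,b_0)$ with $b_0\in B$, the estimate $\theta_t=(g_t,b_t)$ minimizes

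$$J_t(\theta)=|\theta-\theta_0|^2+\sum_{s=1}^{t-1}e_s(\theta)^2,\qquad e_s(\theta)=y_{s+1}-\theta^\top\varphi_s, \tag{3}$$

subject to $b\in B$. The agents adopt the latest available estimate once every $\ell$ periods:

$$\hat y_{t+1}=\theta_{\tau(t)}^\top\varphi_t,\qquad \tau(t)=\max\{1,\ \ell\lfloor(t-k)/\ell\rfloor\}. \tag{4}$$

The case $k=\ell=1$ is Johansson's timing. The only purpose of $\ell$ is to prevent rapid switching within $B$ from destabilizing the price. We call $(p,B,\ell)$ a *design* if it satisfies Assumptions 4 and 5 in Appendix A. Every $B$ as above gives a design when $\ell$ is large enough.

There are a vector $g_*$ and a matrix $\Lambda$ such that

$$E_t\,y_{t+1}^*=g_*^\top\xi_t,\qquad (y^*_{t-k},\dots,y^*_{t-p})^\top=\Lambda^\top\xi_t . \tag{5}$$

The equilibria therefore form the set on which $\delta=g+\Lambda b-g_*$ vanishes. Since $\theta$ is not identified in equilibrium, our results concern the price and $\delta_t=g_t+\Lambda b_t-g_*$. Let $L$ be the lag operator and put $w_{t+1}=y^*_{t+1}-E_t\,y^*_{t+1}$. Then

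$$d_t=\lambda b_{\tau(t)}(L)d_t+\lambda\delta_{\tau(t)}^\top\xi_t, \tag{6}$$

$$e_s(\theta)=w_{s+1}+d_{s+1}-b(L)d_s-\delta^\top\xi_s . \tag{7}$$

In particular, the actual forecast error is

$$y_{s+1}-\hat y_{s+1}=e_s(\theta_{\tau(s)})=w_{s+1}+d_{s+1}-d_s/\lambda . \tag{8}$$

## 3 Convergence Rate with Redundant Prices

We begin with a heuristic calculation, which is not used in the proofs. Freeze $b$ and $\delta$. By (6) and (8), the forecast error is $w_{t+1}-a_b(L)\delta^\top\xi_t$, where

$$a_b(z)=\frac{1-\lambda/z}{1-\lambda b(z)} .$$

If $M$ is the moment matrix of $\xi$, the differential equation associated with a frozen $b$ is

$$\dot\delta=-M^{-1}E\{\xi_t\,a_b(L)\xi_t^\top\}\,\delta . \tag{9}$$

An error at the frequency $z$ should thus decay with exponent $\operatorname{Re}a_b(z)$. The worst frequency gives

$$\Gamma(b)=\min_{|z|=1}\operatorname{Re}a_b(z).$$

Note that $\Gamma(0)=1-\lambda$ is the infimum of Johansson's exponent over $\rho$.

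THEOREM 1
Let the assumptions in Appendix A hold.

(a) If $B$ contains some $\bar b$ with $\Gamma(\bar b)>1/2$, then almost surely

$$Q_T=O(\log T),\qquad |\delta_t|=O\big(\sqrt{(\log t)/t}\big),\qquad |d_t|=O\big((\log t)/\sqrt t\big).$$

(b) If $B=\{\bar b\}$ and $0<\Gamma(\bar b)\le1/2$, then $t^\gamma d_t\to0$ almost surely for every $\gamma<\Gamma(\bar b)$. □

Proof: See Appendix B. □

In part (a) the agents are not told $\bar b$. It is enough that the projection facility does not exclude it.

Next we find how large $\Gamma$ can be. Let $\omega$ be the unique solution in $(0,\pi)$ of

$$(k-1)\omega+2\arg(e^{i\omega}-\lambda)=\pi, \tag{10}$$

and define

$$\gamma_k=1-\lambda\cos\omega,\qquad \lambda_k=\frac1{2\cos\frac{\pi}{k+3}} .$$

Integrals over the unit circle are taken with respect to normalized arc length.

THEOREM 2
Let $b$ range over all stable real polynomials divisible by $z^k$.

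(a) There is a continuous probability density $f$ on the unit circle such that, for every $b$,

$$\int \operatorname{Re}a_b(z)\,f(z)=\gamma_k . \tag{11}$$

(b) $\sup_b\Gamma(b)=\gamma_k$.

(c) $\gamma_k$ is strictly decreasing in $\lambda$ and equals $1/2$ at $\lambda=\lambda_k$. □

Proof: See Appendix C. □

The first values are as follows.

| Delay $k$ | Exponent $\gamma_k$ | Critical coupling $\lambda_k$ |
|---|---|---|
| 1 | $1-\lambda^2$ | $1/\sqrt2\approx0.707$ |
| 2 | $1-\lambda(1+\lambda)/2$ | $(\sqrt5-1)/2\approx0.618$ |
| $k\to\infty$ | $1-\lambda$ | $1/2$ |

Equation (11) says that lagged prices can move speed from one frequency to another, but cannot change its weighted average. This does not by itself give a lower bound, since $b_t$ reacts to the data and need not converge. The next theorem shows that such reactions do not help.

THEOREM 3
Let $\lambda>\lambda_k$ and $\gamma_k<\gamma<1/2$, and fix any design. For every sufficiently large $N$ the following holds. Take $x_t=\mu_t+u_t$, that is, (2) with $q=1$ and $\rho_1=0$, with $u_t\sim\mathcal N(0,1)$, and fix the initial values. Then for Lebesgue almost every seasonal pattern $\mu\in\mathbb R^N$, almost surely

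$$\limsup_{T\to\infty}T^{2\gamma-1}Q_T=\infty,\qquad \limsup_{t\to\infty}t^\gamma|d_t|=\infty .$$
□

Proof: See Appendix D. □

COROLLARY 1
Consider the numbers $\gamma<1/2$ for which some design gives $t^\gamma d_t\to0$ almost surely, for every seasonal autoregression and all initial values. Their supremum is $\min\{1/2,\gamma_k\}$. If $\lambda<\lambda_k$, some design gives $Q_T=O(\log T)$ almost surely for every seasonal autoregression. If $\lambda>\lambda_k$, no design does. □

Proof: Theorems 1 and 2(b) give the positive statements, and Theorem 3 gives the negative ones. Theorem 2(c) locates the threshold. □

EXAMPLE—*Hyperinflation Model (cont'd)*
Let the agents regress $y_{t+1}$ on $x_t$, $x_{t-1}$ and $y_{t-1}$, with $|\beta_1|\le1$ and $\ell=1$. This is a design for every $\lambda$. The inequality $\operatorname{Re}a_b>1/2$ is equivalent to $|a_b|>|a_b-1|$, and hence to $|1-\lambda z|>\lambda|1-zb(z)|$. For $b(z)=z/2$ and $|z|=1$,

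$$|1-\lambda z|^2-\lambda^2|1-z^2/2|^2=\tfrac12-\tfrac54\lambda^2+2\big(\lambda\operatorname{Re}z-\tfrac12\big)^2 .$$

Thus a single lag gives $Q_T=O(\log T)$ for every $|\rho|<1$ and every $\lambda<\sqrt{2/5}\approx0.632$.

With $p$ lags, take $\bar b(z)=z\sum_{j=0}^{p-1}(-\lambda z)^j$. This polynomial is stable, and

$$a_{\bar b}(z)=\frac{1-\lambda^2+\lambda(z-1/z)}{1-(-\lambda z)^{p+1}},\qquad \Gamma(\bar b)\ge1-\lambda^2-\frac{(1+\lambda^2)\lambda^{p+1}}{1-\lambda^{p+1}} .$$

For $\lambda=0.7$ and $\rho=0.99$, Johansson's exponent is $0.307$. Any design with $p=14$ and $\bar b\in B$ attains $1/2$, up to a logarithmic factor.

The obstruction (11) is also visible without seasons. Let $(1-\lambda L)^qx_t=u_t$ and $\Theta(z)=(z-\lambda)/(1-\lambda z)$. As filters of $u$, the components of $\xi_t$ span a space with the orthonormal basis

$$\frac{\sqrt{1-\lambda^2}}{1-\lambda z}\,\Theta^j\quad(0\le j<q),\qquad z^j\Theta^q\quad(0\le j<p).$$

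The first $q$ elements have squared modulus $(1-\lambda^2)/|1-\lambda z|^2$, which is the density $f$ for $k=1$. The others have modulus one. Taking the trace in (9) shows that the mean eigenvalue is

$$-\frac{q(1-\lambda^2)+p(1-\lambda^2\beta_1)}{p+q}.$$

If $\lambda>1/\sqrt2$ and $q$ is large, every frozen $b\in B$ therefore has $\alpha>-1/2$. For an estimated $b_t$, we prove the lower bound only in the seasonal case. □

## 4 Conclusions

The critical coupling $1/2$ in the hyperinflation model depends on the agents' regression. With redundant lagged prices and a suitable projection facility, least squares attains the rate $1/\sqrt t$, up to a logarithm, for every seasonal autoregression when $\lambda<\lambda_k$. For $\lambda>\lambda_k$, every design is slow for some seasonal money supply, and the supremum of the exponents that can be guaranteed is $\gamma_k$. With Johansson's timing, these values are $1/\sqrt2$ and $1-\lambda^2$.

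Two cases are left open. We have not decided whether the logarithmic bound can be guaranteed at $\lambda=\lambda_k$. Also, in the slow range our designs approach $\gamma_k$ by fixing the price coefficients, and we do not know the exponent when these are estimated over a large set.

## A Assumptions

1. The processes $x_t$, $\xi_t$ and $y_t^*$ are adapted to a filtration $\mathcal F_t$, and $y_t^*=\lambda E_t\,y_{t+1}^*+x_t$. The variable $w_{t+1}$ is $\mathcal N(0,\sigma^2)$ and independent of $\mathcal F_t$.

2. With $\Xi_t=\sum_{s<t}\xi_s\xi_s^\top$, almost surely $\Xi_t/t\to M>0$ and $|\xi_t|^2=O(\log t)$.

3. The relations (5) hold.

4. $B$ is a compact convex set of stable polynomials, and $b_0\in B$.

5. Let $A_b$ be the companion matrix of the recursion $d_t=\lambda b(L)d_t$. There are $C$ and $\varrho<1$ such that $\|A_{b^{(n)}}\cdots A_{b^{(1)}}\|\le C\varrho^n$ for every sequence in $B$ whose changes are at least $\ell$ periods apart.

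Assumptions 1–3 hold for every seasonal autoregression. Indeed, $y_t^*$ is then a periodic term plus a linear function of $x_t,\dots,x_{t-q+1}$, and the same formula defines $y_t^*$ for $t\le0$.

Assumption 4 gives $\|A_b^n\|\le C_0\varrho_0^n$ uniformly on $B$, with $\varrho_0<1$. Assumption 5 therefore holds as soon as $C_0\varrho_0^\ell<1$. This is the dwell-time argument of Morse (1996). It holds with $\ell=1$ if $B$ is a single point, or if $\lambda\sum_j|\beta_j|<1$ on $B$.

## B Proof of Theorem 1

Order symbols hold almost surely, and their constants may depend on the outcome. Sums over $s<t$ start at $s=1$. We use two standard facts. If $c_s$ is adapted and $V_t=\sum_{s<t}|c_s|^2$, and if $h_s\in[0,1]$ is adapted, then

$$\sum_{s<t}c_sw_{s+1}=O\big(1+\sqrt{V_t\log(V_t+2)}\big),\qquad \sum_{s<t}h_sw_{s+1}^2=O\Big(1+\sum_{s<t}h_s\Big). \tag{12}$$

The first follows by embedding the sum in a Brownian motion, and the second from the martingale strong law. Put $\bar Q_t=Q_t+\log(t+3)$.

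LEMMA 1
We have $|\delta_t|^2=O(\bar Q_t/t)$ and $d_t^2=O(\bar Q_{t-1}(\log t)/t)$. Consequently $\bar Q_t/\bar Q_{t-1}\to1$ and $\log\bar Q_t=O(\log^2t)$. □

Proof: Since $g$ is unconstrained, $\sum_{s<t}\xi_se_s(\theta_t)=g_t-g_0$. By (7), this reads

$$(I+\Xi_t)\delta_t=\sum_{s<t}\xi_s\big(w_{s+1}+d_{s+1}-b_t(L)d_s\big)+g_0-g_*+\Lambda b_t . \tag{13}$$

By (12), the Cauchy–Schwarz inequality and the boundedness of $B$, the right side is $O(\sqrt{t\bar Q_t})$. This proves the first bound. Equation (6) and Assumption 5 give

$$|d_t|\le C\varrho^t+C\sum_{s\le t}\varrho^{t-s}|\delta_{\tau(s)}|\,|\xi_s| .$$

Since $s-k-\ell\le\tau(s)\le s-1$ for $s\ge2$, the second bound follows. Hence $\bar Q_t/\bar Q_{t-1}=1+O((\log t)/t)$, which gives the last two statements. □

Let $R_t=I+\sum_{s<t}\varphi_s\varphi_s^\top$ and $|v|_t^2=v^\top R_tv$. Put

$$h_s=\varphi_s^\top R_{s+1}^{-1}\varphi_s=1-\det R_s/\det R_{s+1}.$$

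By (5), $\operatorname{tr}R_T=O(T+Q_T)$. Thus

$$\sum_{s<T}h_s\le\log\det R_T=O(\log(T+Q_T)). \tag{14}$$

LEMMA 2
For every fixed feasible $\bar\theta$,

$$\sum_{s<T}e_s(\theta_{\tau(s)})^2+|\theta_T-\bar\theta|_T^2\le\sum_{s<T}e_s(\bar\theta)^2+O(\log T)+o(\bar Q_T).$$
□

Proof: Optimality gives $J_{s+1}(\theta_{s+1})\ge J_s(\theta_s)+e_s(\theta_{s+1})^2$. Since the feasible set is convex, it also gives $J_T(\bar\theta)\ge J_T(\theta_T)+|\theta_T-\bar\theta|_T^2$. Therefore

$$\sum_{s<T}e_s(\theta_{s+1})^2+|\theta_T-\bar\theta|_T^2\le J_T(\bar\theta). \tag{15}$$

It remains to replace $\theta_{s+1}$ by $\theta_{\tau(s)}$. For $1\le r\le s$ let $\Delta=\theta_{s+1}-\theta_r$. The first-order conditions are $\nabla J_{s+1}(\theta_{s+1})^\top\Delta\le0\le\nabla J_r(\theta_r)^\top\Delta$. Subtracting them gives $|\Delta|_{s+1}^2\le\sum_{i=r}^se_i(\theta_r)\varphi_i^\top\Delta$. Since $|\varphi_i^\top\Delta|\le\sqrt{h_i}\,|\Delta|_{s+1}$ for $i\le s$,

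$$|\theta_{s+1}-\theta_r|_{s+1}\le\sum_{i=r}^s\sqrt{h_i}\,|e_i(\theta_r)| . \tag{16}$$

For $r=\tau(s)$ the sum has at most $k+\ell+1$ terms, so

$$e_s(\theta_r)^2-e_s(\theta_{s+1})^2\le2|e_s(\theta_r)|\,|\varphi_s^\top\Delta|\le C\sum_{i=r}^sh_ie_i(\theta_r)^2 .$$

For these indices, (7) and Lemma 1 give $e_i(\theta_r)^2\le2w_{i+1}^2+O(\bar Q_i(\log i)/i)$. The total cost of the replacement is thus at most a constant times

$$1+\sum_{i<T}h_iw_{i+1}^2+\sum_{i<T}\frac{h_i\log i}{i}\,\bar Q_i .$$

By (12) and (14), the first sum is $O(\log T)+o(\bar Q_T)$. By (14) and Lemma 1, $\sum_{i<T}h_i=O(\log^2T)$, and hence $\sum_ih_i(\log i)/i<\infty$. Kronecker's lemma shows that the second sum is $o(\bar Q_T)$. □

We now prove the theorem. Let $\bar\theta$ have $b=\bar b$ and $\delta=0$, and write $\Gamma=\Gamma(\bar b)$. Put

$$v_s=d_s/\lambda-\bar b(L)d_s,\qquad F_T=\sum_{s<T}v_s^2 .$$

By (7) and (8),

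$$e_s(\bar\theta)^2-e_s(\theta_{\tau(s)})^2=v_s^2+2v_sw_{s+1}-2v_s(d_s/\lambda-d_{s+1}). \tag{17}$$

Consider the sums over $s<T$ of $v_s^2$ and of $v_s(d_s/\lambda-d_{s+1})$. Replace $d_s$ by zero outside $1\le s\le T$, and extend both sums to all integers. Only a bounded number of terms change, and by Lemma 1 the change is $o(\bar Q_T)$. With $D(z)=\sum_{s=1}^Td_sz^s$, the modified sequence $v_s$ has transform $V=(1-\lambda\bar b)D/\lambda$. The modified sequence $d_s/\lambda-d_{s+1}$ has transform $a_{\bar b}V$. Parseval's formula gives, for some $c>0$,

$$F_T\ge cQ_T-o(\bar Q_T),\qquad \sum_{s<T}v_s(d_s/\lambda-d_{s+1})\ge\Gamma F_T-o(\bar Q_T).$$

In particular, $\bar Q_T=O(F_T+\log T)$. Since $v_s$ is adapted and $F_T=O(\bar Q_T)$, (12) gives $\sum_{s<T}v_sw_{s+1}=o(\bar Q_T)$. Inserting (17) in Lemma 2, we obtain

$$|\theta_T-\bar\theta|_T^2\le(1-2\Gamma+o(1))F_T+O(\log T). \tag{18}$$

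If $\Gamma>1/2$, this forces $F_T=O(\log T)$, and so $Q_T=O(\log T)$. Lemma 1 completes part (a).

In part (b), $v_s=\delta_{\tau(s)}^\top\xi_s$, and the left side of (18) is $\delta_T^\top(I+\Xi_T)\delta_T$. Fix a small $\eta>0$ and put $T'=\lceil(1+\eta)T\rceil$. Below, $T$ is large and $C$ does not depend on $\eta$. For $\tau(T)\le t\le T'$, equation (13) gives

$$(I+\Xi_{T'})(\delta_{T'}-\delta_t)=\sum_{s=t}^{T'-1}\xi_se_s(\theta_t).$$

Here $\sum_{s=t}^{T'-1}|\xi_s|^2\le C\eta T$. By (7), (12) and Lemma 1,

$$T|\delta_{T'}-\delta_t|^2\le C\eta F_{T'}+O(\log T).$$

Assumption 2 also gives $\Xi_{T'}-\Xi_T\le\eta\,\Xi_{T'}$. Write $v_s=\delta_{T'}^\top\xi_s+(\delta_{\tau(s)}-\delta_{T'})^\top\xi_s$ and use $(x+y)^2\le(1+\sqrt\eta)x^2+(1+1/\sqrt\eta)y^2$. Together with (18), this yields

$$F_{T'}-F_T\le\eta(1-2\Gamma+C\sqrt\eta)F_{T'}+O(\log T).$$

Iteration gives

$$\limsup_{T\to\infty}\frac{\log(1+F_T)}{\log T}\le\frac{-\log\big(1-\eta(1-2\Gamma+C\sqrt\eta)\big)}{\log(1+\eta)} .$$

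Letting $\eta\to0$ shows that $Q_T=O(T^{1-2\Gamma+\varepsilon})$ for every $\varepsilon>0$. Lemma 1 completes part (b). □

## C Proof of Theorem 2

The left side of (10) increases strictly from $0$ to $(k+1)\pi$ on $[0,\pi]$, so $\omega$ is well defined. Since $\arg(e^{i\omega}-\lambda)>\omega$, we have $\omega<\pi/(k+1)$. The left side also increases with $\lambda$. Hence $\omega$ decreases with $\lambda$, and $\gamma_k$ decreases strictly. If $\lambda=\lambda_k$ and $\omega=\pi/(k+3)$, then $e^{i\omega}-\lambda=\lambda e^{2i\omega}$. Thus (10) holds and $\gamma_k=1/2$. This proves (c).

Let $\mathcal P$ be the set of conjugation-invariant probability measures on the unit circle whose moments $r_j$ satisfy $r_j=\lambda r_{j-1}$ for all $j\ge k$. Equivalently, the measure annihilates $(1-\lambda/z)z^j$ for $j\ge k$. If $m(z)=1+O(z^k)$ is analytic near the closed unit disc, then

$$\int(1-\lambda/z)\,m(z)\,dP=1-\lambda r_1,\qquad P\in\mathcal P. \tag{19}$$

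LEMMA 3
Every measure in $\mathcal P$ has a continuous density, and $\max_{\mathcal P}r_1=\cos\omega$. □

Proof: For $P\in\mathcal P$, the $j$th moment of $|1-\lambda z|^2dP$ is $(r_j-\lambda r_{j-1})-\lambda(r_{j+1}-\lambda r_j)$. It vanishes for $j\ge k$. By the Fejér–Riesz theorem, $P$ has density $|\psi|^2$, where $(1-\lambda z)\psi(z)$ is a real polynomial of degree less than $k$. This means that the Taylor coefficients satisfy $\psi_j=\lambda\psi_{j-1}$ for $j\ge k$. Conversely, every such normalized $\psi$ gives a member of $\mathcal P$, because $r_j=\sum_i\psi_i\psi_{i+j}$. We must therefore maximize

$$r_1=\frac{\sum_{j=0}^{k-2}\psi_j\psi_{j+1}+\lambda\psi_{k-1}^2/(1-\lambda^2)}{\sum_{j=0}^{k-2}\psi_j^2+\psi_{k-1}^2/(1-\lambda^2)} .$$

With $\psi_{-1}=0$, the eigenvalue equations of this quotient are

$$\psi_{j-1}+\psi_{j+1}=2r\psi_j\quad(0\le j\le k-2),\qquad (1-\lambda^2)\psi_{k-2}+2\lambda\psi_{k-1}=2r\psi_{k-1}.$$

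Take $r=\cos\omega$ and $\psi_j=\sin((j+1)\omega)$ for $j<k$. The first equations hold identically. The last becomes $\operatorname{Im}[e^{i(k-1)\omega}(e^{i\omega}-\lambda)^2]=0$, which follows from (10). This eigenvector is positive, so it gives the maximum by the Perron–Frobenius theorem. □

Part (a) follows from (19) with the maximizing measure and $m=1/(1-\lambda b)$. It also shows that $\Gamma(b)\le\gamma_k$.

For the reverse inequality, let $0<\gamma<\gamma_k$. We work in the space of real, continuous, conjugation-invariant functions on the circle. Consider the affine set of functions $\operatorname{Re}[(1-\lambda/z)m]$, where $m=1+O(z^k)$ is a real polynomial. Suppose that it misses the open convex set of functions that exceed $\gamma$ everywhere. The Hahn–Banach theorem then gives a probability measure whose integral is at most $\gamma$ on the affine set. Being bounded above there, the integral is constant there, so the measure belongs to $\mathcal P$. Now (19) gives $1-\lambda r_1\le\gamma$, contradicting Lemma 3.

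Hence some $m$ satisfies $\operatorname{Re}[(1-\lambda/z)m]>\gamma$ on the circle. This product and $1-\lambda/z$ both have winding number zero, so $m$ has no zero in the closed disc. The Taylor polynomials $b$ of $(1-1/m)/\lambda$ are divisible by $z^k$ and converge uniformly on the closed disc. Those of high degree are stable and satisfy $\Gamma(b)>\gamma$. This proves (b). □

## D Proof of Theorem 3

We follow the cumulative forecast error at each seasonal frequency. It satisfies a scalar recursion in which $b_t$ enters only through a multiplier. The first lemma shows that no adapted choice of this multiplier can use the noise to gain speed. A complex Gaussian variable is called circular if its law is rotation invariant.

LEMMA 4
Let $U_n$, $A_n$ and $\nu_n$ be complex and adapted to $\mathcal G_n$, with $|A_n|$ bounded by a constant. Let $\nu_{n+1}$ be circular Gaussian and independent of $\mathcal G_n$, with variance between two positive constants. Fix $0<\kappa<1/2$. Almost surely on the event

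$$U_n=\sum_{i<n}\frac{1-A_i}{i}\,U_i+\sum_{i\le n}\nu_i+O(n^{1/2-\kappa}), \tag{20}$$

we have, along the sequence $n=n_j=2^{j^2}$,

$$\log(|U_n|+\sqrt n)\ge\sum_{i<n}\frac{1-\operatorname{Re}A_i}{i}-o(\log n).$$
□

Proof: In this proof $c$ and $C$ are deterministic positive constants. For large $j$, put $n=n_j$ and $n'=n_{j+1}$. For $n\le i\le n'$ define

$$\Phi_i=\prod_{l=n}^{i-1}\Big(1+\frac{1-A_l}{l}\Big),\qquad W_i=U_n+\sum_{l=n}^{i-1}\frac{\nu_{l+1}}{\Phi_{l+1}} .$$

Since $\log(n'/n)=O(j)$, the quantities $|\Phi_i|$, $1/|\Phi_i|$ and the total variation of $1/\Phi_i$ are at most $e^{Cj}$. Also, $|\Phi_i|\le C$ for $i\le2n$. On the event (20), solve the recursion and sum the remainder by parts. This gives

$$U_{n'}-\Phi_{n'}W_{n'}=O\big(e^{Cj}(n')^{1/2-\kappa}\big)=o(\sqrt{n'}). \tag{21}$$

Let $\chi$ be a standard circular Gaussian variable. By Jensen's formula,

$$H(z,v):=E\log|z+\sqrt v\,\chi|=E\log\max\{|z|,\sqrt v\,|\chi|\}.$$

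Hence $H$ is nondecreasing in $v$, and $H(z,v)\ge\log(|z|+\sqrt v)-C$.

The factor $\Phi_{i+1}$ is $\mathcal G_i$-measurable. Given $\mathcal G_i$, the increment $W_{i+1}-W_i$ is therefore circular Gaussian with some variance $v_i$, and $v_i\ge c$ for $i<2n$. Thus $E\{H(W_{i+1},v)\mid\mathcal G_i\}=H(W_i,v+v_i)$. It follows that $H(W_i,\,c\max\{2n-i,0\})$ is a submartingale, conditionally on $\mathcal G_n$, and

$$E\{\log|W_{n'}|\mid\mathcal G_n\}\ge H(U_n,cn)\ge\log(|U_n|+\sqrt n)-C .$$

Define

$$\Delta_j=\log\frac{|W_{n'}|+\sqrt{n'}/|\Phi_{n'}|}{|U_n|+\sqrt n} .$$

We have shown that $E\{\Delta_j\mid\mathcal G_{n_j}\}\ge-C$. Moreover,

$$|\Delta_j|\le Cj+\log\big(1+|W_{n'}-U_n|/\sqrt n\big),\qquad E|W_{n'}-U_n|^2\le e^{Cj}n .$$

So $E\Delta_j^2=O(j^2)$. The martingale strong law, with normalization $j^2$, gives $\sum_{l\le j}\Delta_l\ge-o(j^2)$ almost surely. By (21), on the event (20),

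$$\log(|U_{n'}|+\sqrt{n'})-\log(|U_n|+\sqrt n)=\Delta_j+\sum_{i=n}^{n'-1}\frac{1-\operatorname{Re}A_i}{i}+o(1).$$

Summing over $j$ proves the lemma. □

We turn to the theorem. Fix $\gamma'$ with $\gamma_k<\gamma'<\gamma$. Give each nonreal $N$th root of unity $\zeta$ a weight $f_\zeta$ proportional to $f(\zeta)$, with total weight one. The functions $a_b$, $b\in B$, are uniformly bounded and equicontinuous on the circle. By (11), for all large $N$,

$$\sum_\zeta f_\zeta\operatorname{Re}a_b(\zeta)\le\gamma'\qquad\text{for all }b\in B. \tag{22}$$

Draw $\mu$ from $\mathcal N(0,I_N)$, independently of $u$, and let $\Omega_0$ be the event $Q_T=O(T^{1-2\gamma})$. We show that $\Omega_0$ has probability zero. Fubini's theorem then gives the first assertion, and the second follows from it because $\gamma<1/2$.

Lemma 1 and equations (12)–(14) and (16) apply for each fixed $\mu$, with $w_t=u_t$. For $t\le0$, put $u_t=x_t-\mu_t$. All estimates below hold almost surely on $\Omega_0$. We write $\tilde O$ for a bound up to a power of $\log t$, and $\simeq$ for equality up to $\tilde O(t^{1/2-\gamma})$.

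*Slow variation.* Lemma 1 gives $|\delta_t|+|d_t|=\tilde O(t^{-\gamma})$, and hence $e_t(\theta_t)=\tilde O(1)$. Use (16) with $r=s$, the bound (14), and the Cauchy–Schwarz inequality. They give $\sum_{s\le t}|b_{s+1}-b_s|=\tilde O(t^{1/2})$. Summing over dyadic intervals, we get

$$\sum_{s\le t}s^{-\gamma}|b_{s+1}-b_s|\simeq0 . \tag{23}$$

Subtracting (13) at consecutive times gives

$$(I+\Xi_{t+1})(\delta_{t+1}-\delta_t)=\xi_te_t(\theta_t)-\sum_{s\le t}\xi_s\,(b_{t+1}-b_t)(L)d_s+\Lambda(b_{t+1}-b_t).$$

Thus $|\delta_{t+1}-\delta_t|=\tilde O(t^{-1}+t^{-\gamma}|b_{t+1}-b_t|)$. Fix a nonreal $N$th root of unity $\zeta$, and write $m_t=1/(1-\lambda b_t(\zeta))$ and $a_t=a_{b_t}(\zeta)$. Both are bounded Lipschitz functions of $b_t$. By (23),

$$\sum_{s\le t}|m_{s+1}\delta_{s+1}-m_s\delta_s|\simeq0 . \tag{24}$$

*Separation of the frequencies.* We may write

$$\delta^\top\xi_s=\sum_{z^N=1}\delta(z)z^{-s}+\sum_{j=0}^p\delta[j]\,u_{s-j}, \tag{25}$$

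where $\delta(z)$ and $\delta[j]$ are linear in $\delta$. Put

$$S_t=\sum_{s<t}\zeta^sd_s,\qquad Z_t=\sum_{s<t}\zeta^su_{s+1},\qquad Y_t=\sum_{s<t}\zeta^s(y_{s+1}-\hat y_{s+1}).$$

By (8),

$$Y_t\simeq Z_t-\lambda^{-1}(1-\lambda/\zeta)S_t,\qquad Y_t=\tilde O(t^{1-\gamma}). \tag{26}$$

The sequence $\zeta^s$ is a linear combination of the dummies, and $g_t$ is bounded. The normal equations therefore give $\sum_{s<t}\zeta^se_s(\theta_t)=O(1)$. Insert (7) and (25). The sums $\sum_{s<t}(\zeta/z)^s$ are bounded for $z\ne\zeta$, and the sums $\sum_{s<t}\zeta^su_{s-j}$ are $\tilde O(t^{1/2})$. Hence

$$t\,\delta_t(\zeta)\simeq(\zeta^{-1}-b_t(\zeta))S_t+Z_t . \tag{27}$$

Next, (6) gives

$$\sum_{s<t}\zeta^sm_{\tau(s)}\big(1-\lambda b_{\tau(s)}(L)\big)d_s=\lambda\sum_{s<t}\zeta^sm_{\tau(s)}\delta_{\tau(s)}^\top\xi_s .$$

On the left, collect the terms that contain a given $d_s$. Apart from a bounded number of indices near the ends, its coefficient differs from $\zeta^s$ by at most $C\sum_{|i-s|\le p+k+\ell}|b_{i+1}-b_i|$. By (23), the left side is $\simeq S_t$.

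On the right, (24) allows us to replace $\tau(s)$ by $\max\{1,s-p-1\}$. Now insert (25). For each $j$, the terms containing $u_{s-j}$ form a martingale with $V_t=\tilde O(t^{1-2\gamma})$, so their sum is $\simeq0$ by (12). The frequencies $z\ne\zeta$ contribute $\simeq0$, by summation by parts and (24). Using (24) once more, we are left with

$$S_t\simeq\lambda\sum_{s<t}m_s\delta_s(\zeta).$$

Since $\lambda m_s(\zeta^{-1}-b_s(\zeta))=1-a_s$, equation (27) turns this into

$$S_t\simeq\sum_{s<t}\frac{(1-a_s)S_s+\lambda m_sZ_s}{s} .$$

Multiply by $(1-\lambda/\zeta)/\lambda$ and use (26). The result is

$$Y_t\simeq\sum_{s<t}\frac{1-a_s}{s}\,Y_s+Z_t-\sum_{s<t}\frac{Z_s}{s} . \tag{28}$$

*The innovations.* Call a block of $N$ periods a year, and let $\mathcal G_n$ be generated by $x_1,\dots,x_{nN}$. The variables $U_n=Y_{nN}$ and $A_n=a_{nN}$ are $\mathcal G_n$-measurable, because prices and estimates depend on $\mu$ only through $x$.

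Given $\mathcal G_n$, the vector of money supplies in year $n+1$ is Gaussian. Its mean is $1/(n+1)$ times the sum of the $n$ earlier yearly vectors, and its covariance is $\frac{n+2}{n+1}I_N$. Put

$$X_n=\sum_{s=(n-1)N+1}^{nN}\zeta^{s-1}x_s,\qquad \nu_{n+1}=X_{n+1}-\frac1{n+1}\sum_{i\le n}X_i .$$

Then $\nu_{n+1}$ is centered Gaussian and independent of $\mathcal G_n$, with variance in $[N,2N]$. It is circular, since $\zeta^2\ne1$ implies $\sum_{s=1}^N\zeta^{2s}=0$. Substituting $x_s=\mu_s+u_s$ gives, for $n\ge1$,

$$\nu_{n+1}=Z_{(n+1)N}-Z_{nN}-\frac{Z_{nN}}{n+1}+O(1/n).$$

Consequently,

$$\sum_{i\le n}\nu_i=Z_{nN}-\sum_{s<nN}\frac{Z_s}{s}+\tilde O(1).$$

Finally, group the first sum in (28) into years. The increments of $Y$ are $\tilde O(1)$, so by (26)

$$\sum_{s=iN}^{(i+1)N-1}\frac{1-a_s}{s}\,Y_s=\frac{1-A_i}{i}\,U_i+\tilde O\Big(i^{-1}+i^{-\gamma}\sum_{s=iN}^{(i+1)N-1}|b_{s+1}-b_s|\Big).$$

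By (23), these errors add up to $\tilde O(n^{1/2-\gamma})$. Thus (20) holds on $\Omega_0$ with $\kappa=\gamma/2$.

*Conclusion.* Apply Lemma 4 for each $\zeta$ and average with the weights $f_\zeta$. By (22), along $n=n_j$,

$$\sum_\zeta f_\zeta\log\big(|U_n(\zeta)|+\sqrt n\big)\ge(1-\gamma'-o(1))\log n .$$

By (26) and $\gamma<1/2$, the left side is at most $(1-\gamma+o(1))\log n$. Since $\gamma'<\gamma$, the event $\Omega_0$ has probability zero. □
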